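\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TP}{\textup{\textbf{TP}}}
\newcommand{\SR}{\textup{\textbf{SR}}}
\newcommand{\step}[1]{\medskip\begin{center}\textsc{Step #1}\end{center}\medskip}

\begin{document}

\title{Smooth extensions of multivariate sub-quasi-copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every multivariate sub-quasi-copula extends to a quasi-copula, but not always to a differentiable one. We give a necessary and sufficient condition for values and first partial derivatives, prescribed on any closed subset of the unit cube containing its vertices, to be those of a $C^1$ quasi-copula. When it holds, the solutions are dense among all quasi-copulas with the prescribed values. For sub-quasi-copulas we obtain a criterion in terms of the values alone. On a finite set the only obstruction is combinatorial, and in its absence there is a $C^\infty$ extension. Compatible $C^1$ boundary functions on a box always admit a patch that is $C^1$ on that box, and consistent $C^1$ margins are always the margins of a $C^1$ quasi-copula.
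\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Sk}, a joint distribution can be split into its margins and a copula. When the copula is only partly known, one is led to pointwise infima and suprema of copulas, and these belong to the larger class of quasi-copulas introduced in \cite{ANS}. Quasi-copulas are now used in imprecise probability \cite{MMPV}, in model-free finance \cite{Ta,LP} and in aggregation theory; see the survey \cite{AMD}. Definitions are recalled in Section~\ref{sec:prelim}.

A basic problem is to complete partial information to a function on the whole cube. For subcopulas it was solved by de Amo et al.\ \cite{ADDF}. For bivariate sub-quasi-copulas, an extension was constructed in \cite{QS} and all extensions were found in \cite{KKOS}. The main theorem of Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite{KKMO}, which is our starting point, covers every dimension. They extend a sub-quasi-copula from a product of closed sets by filling in patches of increasing dimension, and describe all solutions together with their two bounds. On an arbitrary compact set the bounds were given by Tankov \cite{Ta} and by Lux and Papapantoleon \cite[Theorem 3.1]{LP}, through formulas of McShane's type \cite{McS}. Recent constructions for special domains can be found in \cite{XZ}.

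These extension results produce Lipschitz functions. In dependence modelling one often wants continuous partial derivatives, either on the whole cube or in the sense of Segers \cite{Se}, who requires the $i$-th derivative to be continuous where $0<x_i<1$. Whitney's extension theorem \cite{Wh} does not provide them, since it does not keep the derivatives in $[0,1]$, and every quasi-copula attains both ends of this interval. Whitney theorems with a shape constraint are known for convex functions \cite{AM,Mu}. Smoothing of Lipschitz functions with fixed boundary values is studied in \cite{DM}. The closest result on patches is due to Dahmen, DeVore and Micchelli \cite{DDM}, who extend strictly monotone analytic data on the boundary of a square to a monotone analytic function. We know of no earlier criterion for extension to a differentiable quasi-copula, even in two variables.

Our main result, Theorem~\ref{th:main}, is such a criterion in every dimension. The domain is any closed set containing the vertices of the cube. As in Whitney's theorem, the derivatives on this set are part of the data. One may choose the open set of values of $x_i$ for which the $i$-th derivative is to be continuous, so both notions of smoothness above are covered. If no derivative is requested, the condition is void. We then recover the extension and the bounds of \cite{KKMO}, and find in addition extensions that are $C^\infty$ wherever the two bounds differ. For the domains of \cite{KKMO} we remove the derivatives from the criterion (Theorem~\ref{th:values}). We also show that the patch problem of that paper has a $C^1$ solution on the box whenever its boundary functions are $C^1$ (Theorem~\ref{th:patch}), and we settle the $C^\infty$ problem for finite domains (Theorem~\ref{th:finite}).

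Two ideas come from elsewhere. The principle that equality in the shape constraint ties together the gradients at distant points appears in the work of Azagra and Mudarra \cite{AM}. The use of path costs and strict extensions, followed by smoothing away from a rigid set, is modelled on weak KAM theory \cite{FS}. There, strict convexity determines the gradient on the rigid set. Here it is not determined, and a continuous choice may not exist.

\section{Some preliminary results}\label{sec:prelim}

Let $\II=[0,1]$ and $[n]=\{1,\dots,n\}$. To treat quasi-copulas and patches together we work on a box $R=\prod_{i=1}^n[0,r_i]$ with all $r_i>0$. Topological notions are relative to $R$, and $\partial_i$ is one-sided where $x_i\in\{0,r_i\}$. Increasing means nondecreasing. We write $e_i$ for the unit vectors, $|v|=\sum_i|v_i|$, and
\[
 \rho(v)=\sum_{i}v_i^+=\max_{p\in\II^n}p\cdot v .
\]
A real function $F$ on $\DD\subseteq R$ is \emph{admissible} if
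\[
 F(y)-F(x)\leqslant\rho(y-x)\qquad\text{for all }x,y\in\DD .
\]
For $\DD=R$ this says that $F$ is increasing and $1$-Lipschitz in each variable, or equivalently that $F$ is Lipschitz with $\nabla F\in\II^n$ almost everywhere.

A \emph{quasi-copula} is an admissible function on $\II^n$ that is grounded and has neutral element $1$. For an admissible function, the last two properties hold exactly when it equals $x_1\cdots x_n$ on $\{0,1\}^n$. Accordingly, a \emph{partial quasi-copula} is an admissible function on a closed set $\DD$, with $\{0,1\}^n\subseteq\DD\subseteq\II^n$, that has these values at the vertices. It is a \emph{sub-quasi-copula} if $\DD$ is a product of subsets of $\II$. The admissible extensions of a partial quasi-copula to $\II^n$ are precisely its extensions to a quasi-copula.

From now on, $F$ is admissible on a nonempty closed set $\DD\subseteq R$, and $\EE$ is the set of its admissible extensions to $R$. This set is convex and closed under maxima and minima. By subadditivity of $\rho$, its least and greatest elements are the known bounds
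\[
 \underline F(x)=\max_{b\in\DD}\{F(b)-\rho(b-x)\},\qquad
 \overline F(x)=\min_{a\in\DD}\{F(a)+\rho(x-a)\}.
\]
Thus $\EE$ consists of the functions $\max\{\underline F,\min\{G,\overline F\}\}$ with $G$ admissible on $R$. All of them agree on the compact \emph{rigid set}
\[
 K=\{x\in R:\underline F(x)=\overline F(x)\}\supseteq\DD ,
\]
and we denote their common restriction to $K$ again by $F$. Let $d(x)$ be the distance from $x$ to $K$. For $x,y\in K$ we write
\[
 x\preceq y\quad\text{if}\quad F(y)-F(x)=\rho(y-x),
\]
and then call $(x,y)$ a \emph{tight pair}. We say that $Q\in\EE$ is \emph{strict} if every point of $R\setminus K$ has a neighbourhood on which $\nabla Q\in[c,1-c]^n$ almost everywhere, for some $c>0$.

\begin{lemma}\label{le:rigid}
\begin{enumerate}[(a)]
\item The relation $\preceq$ is a closed partial order on $K$. Each coordinate is monotone along each chain.
\item If $x\preceq y$, then every $z$ in the box spanned by $x$ and $y$ lies in $K$ and satisfies $x\preceq z\preceq y$. Every $z\in K$ satisfies $a\preceq z\preceq b$ for some $a,b\in\DD$.
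\item There is a strict extension $Q^\circ\in\EE$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x^0\preceq\dots\preceq x^m$, then
\[
 \rho(x^m-x^0)\leqslant\sum_j\rho(x^j-x^{j-1})=F(x^m)-F(x^0)\leqslant\rho(x^m-x^0).
\]
Hence $x^0\preceq x^m$, and no coordinate has increments of both signs. This also gives antisymmetry. Closedness follows from continuity.

(b) For $Q\in\EE$, the inequalities $Q(z)-F(x)\leqslant\rho(z-x)$ and $F(y)-Q(z)\leqslant\rho(y-z)$ add up to an equality, so both are equalities. For the second assertion, take $a$ and $b$ attaining $\overline F(z)$ and $\underline F(z)$.

(c) We may assume $K\neq R$. Given $y\notin K$, take an affine function with gradient $(\frac12,\dots,\frac12)$ whose value at $y$ is strictly between $\underline F(y)$ and $\overline F(y)$. Truncating it by the two bounds gives a member of $\EE$ with this gradient in a neighbourhood of $y$. A sequence of such neighbourhoods covers $R\setminus K$. Sum the corresponding extensions with weights $2^{-j}$, $j\geqslant1$.
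\end{proof}

Next we specify the desired smoothness. Fix relatively open sets $V_i\subseteq[0,r_i]$ and put $\Omega_i=\{x\in R:x_i\in V_i\}$. A function $Q$ on $R$ is \emph{regular} if $\partial_iQ$ exists and is continuous on $\Omega_i$ for every $i$. The choice $V_i=[0,r_i]$ gives $C^1(R)$, the choice $V_i=(0,r_i)$ gives Segers' condition, and $V_i=\emptyset$ imposes nothing. By \emph{slope data} we mean continuous functions $g_i:\DD\cap\Omega_i\to\II$, $i\in[n]$. Our criterion asks that, at nearly tight pairs, the prescribed tangent planes become ordered on $R$ after a small admissible tilt.

\medskip
\noindent\textbf{Condition TP} (\emph{Tangent planes}). \emph{Whenever $a^k,b^k\in\DD$ converge to points $a\preceq b$, there are, along a subsequence, vectors $p^k,q^k\in\II^n$ such that
\begin{equation}\label{eq:TP}
 F(b^k)+q^k\cdot(x-b^k)\leqslant F(a^k)+p^k\cdot(x-a^k)\qquad\text{for all }x\in R,
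\end{equation}
with $p_i^k\to g_i(a)$ if $a\in\Omega_i$, and $q_i^k\to g_i(b)$ if $b\in\Omega_i$.}
\medskip

If all $V_i$ are empty, the condition holds: take $p^k=q^k$ with $p^k\cdot(b^k-a^k)=\rho(b^k-a^k)$. In general, inequality \eqref{eq:TP} can be written as
\begin{equation}\label{eq:TP2}
 F(b^k)-F(a^k)\leqslant\sum_i\ \min_{0\leqslant\xi\leqslant r_i}\bigl\{p_i^k(\xi-a_i^k)+q_i^k(b_i^k-\xi)\bigr\}.
\end{equation}
We also need simpler conditions that involve only exactly tight pairs.

\medskip
\noindent\textbf{Conditions SR} (\emph{Slope rules}). \emph{Fix $i\in[n]$, a closed set $Z\subseteq K$ and a set $Y\subseteq Z\cap\Omega_i$. A function $g:Y\to\II$ obeys \SR{} on $Z$ if the following hold for all $x\preceq y$ in $Z$.
\begin{enumerate}[(i)]
\item If $x_i<y_i$, then $g=1$ on $\{x,y\}\cap Y$. If $x_i>y_i$, then $g=0$ on $\{x,y\}\cap Y$.
\item Let $x_i=y_i$ and $x,y\in Y$. If $x_i<r_i$, then $g(x)\geqslant g(y)$. If $x_i>0$, then $g(x)\leqslant g(y)$.
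\end{enumerate}}
\medskip

Rule (ii) forces equality when $0<x_i<r_i$, but only monotonicity on the two facets $x_i=0$ and $x_i=r_i$.

\begin{lemma}\label{le:rules}
\begin{enumerate}[(a)]
\item Assume \TP, and let $(p,q)$ be a limit point of $(p^k,q^k)$. Then $p_i=q_i=1$ if $a_i<b_i$, and $p_i=q_i=0$ if $a_i>b_i$. Moreover, each $g_i$ obeys \SR{} on $\DD$.
\item If $Q\in\EE$ and $\partial_iQ$ exists at all points of $Y\subseteq K\cap\Omega_i$, then $\partial_iQ|_Y$ obeys \SR{} on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the limit, \eqref{eq:TP2} gives $\sum_i(b_i-a_i)^+\leqslant\sum_i m_i$, where $m_i$ is the minimum of $p_i(\xi-a_i)+q_i(b_i-\xi)$ over $[0,r_i]$. Taking $\xi=b_i$ and $\xi=a_i$, we get
\[
 m_i\leqslant\min\{p_i(b_i-a_i),\,q_i(b_i-a_i)\}\leqslant(b_i-a_i)^+ .
\]
So equality holds for every $i$, which proves the first assertion. If $a_i=b_i$, it gives $(p_i-q_i)(\xi-a_i)\geqslant0$ for all $\xi\in[0,r_i]$. Applied to constant sequences, these facts yield \SR.

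(b) Let $x\preceq y$. On the box spanned by $x$ and $y$ we have $Q(z)=F(x)+\rho(z-x)$, which gives (i). If $x_i=y_i$, the function $s\mapsto Q(y+se_i)-Q(x+se_i)$ is maximal at $s=0$, which gives (ii).
\end{proof}

For many domains the first part of the lemma has a converse. Call $\DD$ \emph{rectilinear} if it has the following two properties.
\begin{enumerate}[(A)]
\item Replacing the $i$-th coordinate of a point of $\DD$ by $0$ or $r_i$ gives a point of $\DD$.
\item One can pass from any point of $\DD$ to any other, without leaving $\DD$, by changing the coordinates one at a time in a suitable order, each of them once.
\end{enumerate}
Let $\delta_i\subseteq[0,r_i]$ be closed sets containing $0$ and $r_i$, and let $\mathcal A$ be a nonempty family of subsets of $[n]$. Then
\begin{equation}\label{eq:skeleton}
 \DD=\bigcup_{A\in\mathcal A}\{x\in R: x_j\in\delta_j\text{ for all }j\notin A\}
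\end{equation}
is rectilinear; for (B), change first the coordinates whose target value lies in $\delta_j$. This covers the domains of sub-quasi-copulas, the skeleta of a grid, and the boundary of $R$. By (B), admissibility on a rectilinear set need only be checked for points differing in one coordinate.

A number $s$ is a \emph{limit slope in direction $i$} at $x\in\DD$ if
\[
 s=\lim_{k\to\infty}\frac{F(y^k)-F(x^k)}{y_i^k-x_i^k}
\]
for some points $x^k\neq y^k$ of $\DD$ that tend to $x$ and differ only in coordinate $i$.

\begin{proposition}\label{pr:rect}
\begin{enumerate}[(a)]
\item Let $\DD$ be rectilinear. Suppose that the slope data obey \SR{} on $\DD$ and that, for each $i$, every limit slope in direction $i$ at a point $x\in\DD\cap\Omega_i$ equals $g_i(x)$. Then \TP{} holds.
\item For arbitrary closed $\DD$, the partial derivatives of a regular $Q\in\EE$ restrict to slope data satisfying \TP.
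\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $a^k\to a$ and $b^k\to b$ with $a\preceq b$, and put
\[
 J=\{i: a_i=b_i\in V_i,\ g_i(a)\neq g_i(b)\}.
\]
By rule (ii), $a_i\in\{0,r_i\}$ for $i\in J$. We pass from $a^k$ to $b^k$ in three stages, changing one coordinate at a time. First set the coordinates $i\in J$ equal to $a_i$. Then change each of the other coordinates to $b_i^k$, in an order given by (B). Finally set the coordinates $i\in J$ equal to $b_i^k$. By (A) and (B), all points visited lie in $\DD$. Along a subsequence the order is fixed, and these points converge to vertices of the box spanned by $a$ and $b$.

Each step changes $F$ by the increment of the coordinate times a slope in $\II$. If the increment is zero, the slope is arbitrary, and we give it the limiting value required below. For $i\in J$, let $p_i^k$ and $q_i^k$ be the slopes of the first and second step in direction $i$. They tend to $g_i(a)$ and $g_i(b)$. For $i\notin J$, let $p_i^k=q_i^k$ be the slope of the only such step. If $a_i\neq b_i$, then by Lemma~\ref{le:rigid}(b) it tends to the value $1$ or $0$ named in rule (i). If $a_i=b_i\in V_i$, it tends to $g_i(z)$ for some $z\in\DD$ with $a\preceq z\preceq b$, and rule (ii) gives $g_i(z)=g_i(a)=g_i(b)$. So $p^k$ and $q^k$ have the required limits, and
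\[
 F(b^k)-F(a^k)=\sum_i\bigl\{p_i^k(a_i-a_i^k)+q_i^k(b_i^k-a_i)\bigr\}.
\]
For large $k$, each minimum in \eqref{eq:TP2} is attained at $\xi=a_i$. Indeed, $p_i^k-q_i^k=0$ for $i\notin J$, while for $i\in J$ this difference is eventually positive if $a_i=0$ and negative if $a_i=r_i$. This proves \eqref{eq:TP2}.

(b) Apply (a) to the function $Q$ on the domain $R$. Its hypotheses hold by Lemma~\ref{le:rules}(b) and the mean value theorem. Then restrict to $\DD$.
\end{proof}

One might expect that on a general closed set it is enough to add \SR{} to Whitney's classical condition. This is false.

\begin{example}
Let $R=\II^2$, $V_1=V_2=\II$, $a=(\frac25,\frac12)$, $b=(\frac35,\frac12)$ and $t_k=4^{-k}$ for $k\geqslant2$. Put $a^k=a+t_ke_2$, $b^k=b+(t_k+t_k^2)e_2$ and
\[
 F(a)=F(b)=\tfrac14,\qquad F(a^k)=\tfrac14+\tfrac12t_k,\qquad F(b^k)=\tfrac14+\tfrac12t_k+\tfrac14t_k^2 .
\]
Let $g=(0,\frac12)$ at all these points. Add the four vertices, with the values and gradients of $x_1x_2$. This gives a partial quasi-copula. Apart from pairs of vertices, its only tight pair of distinct points is $b\preceq a$, so \SR{} holds. Whitney's condition $F(y)-F(x)-g(x)\cdot(y-x)=o(|y-x|)$ also holds uniformly on $\DD$. However, every $Q\in\EE$ satisfies
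\[
 Q(a^k+t_k^2e_2)-Q(a^k)\leqslant F(b^k)-F(a^k)=\tfrac14t_k^2 .
\]
So $\partial_2Q$ cannot be continuous at $a$ with value $\frac12$.
\end{example}

\section{Extending a sub-quasi-copula smoothly}\label{sec:ext}

We prepare the proof that \TP{} is sufficient in three steps. We extend the slopes to $K$, solve the problem approximately near $K$, and splice the approximate solutions together.

We use the following theorem of Nachbin \cite[Chapter I]{Na}. \emph{On a compact Hausdorff space with a closed partial order, every continuous increasing function from a closed subset to $\II$ extends to a continuous increasing function from the whole space to $\II$.} The same holds for a closed preorder, by passing to the quotient by the associated equivalence relation.

\step{I}

The first lemma supplies missing normal derivatives on the boundary of $R$.

\begin{lemma}\label{le:facet}
Let $Z\subseteq K$ be closed. Let $Y\subseteq Z\cap\Omega_i$ be closed in $\Omega_i$ and contain all $z\in Z\cap\Omega_i$ with $0<z_i<r_i$. Then every continuous $g:Y\to\II$ obeying \SR{} on $Z$ has a continuous extension to $Z\cap\Omega_i$ obeying \SR{} on $Z$.
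\end{lemma}

\begin{proof}
Suppose $0\in V_i$, and put $Z_0=\{z\in Z:z_i=0\}$ and $Y_0=Y\cap Z_0$. Let $P$ consist of the points $z\in Z_0$ such that $z\preceq b$ for some $b\in Z$ with either $b_i>0$, or $b\in Y_0$ and $g(b)=1$. Let $N$ consist of the points $z\in Z_0$ such that $a\preceq z$ for some $a\in Z$ with either $a_i>0$, or $a\in Y_0$ and $g(a)=0$. In $(Z_0,\preceq)$, the set $P$ is a lower set and $N$ is an upper set. By \SR, $g=1$ on $P\cap Y$ and $g=0$ on $N\cap Y$.

To see that $P$ is closed, let $z^k\in P$ tend to $z$, with witnesses $b^k\to b$. Then $z\preceq b$. If $b_i=0$, then for large $k$ we have $b^k\in Y$ and $g(b^k)=1$, so $b\in Y_0$ and $g(b)=1$. Thus $b$ is a witness for $z$ in either case. Likewise $N$ is closed. The two sets are disjoint. Indeed, witnesses $a\preceq z\preceq b$ for a common point would have $a_i=0$ or $b_i=0$, by Lemma~\ref{le:rigid}(a). In the first case $a\in P\cap Y$ and $g(a)=0$, and in the second $b\in N\cap Y$ and $g(b)=1$. Both are impossible.

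Set $g=1$ on $P$ and $g=0$ on $N$. Then $g$ is continuous and order-reversing on the compact set $Y_0\cup P\cup N$. Nachbin's theorem extends it to $Z_0$ with these properties, and \SR{} is preserved. The facet $z_i=r_i$ is treated in the same way, after replacing $F(x)$ by $-F(r-x)$, where $r=(r_1,\dots,r_n)$. The resulting function is continuous on each of at most three relatively closed sets covering $Z\cap\Omega_i$, hence continuous.
\end{proof}

\begin{lemma}\label{le:K}
Assume \TP. Then each $g_i$ extends to a continuous function $g_i:\Omega_i\to\II$ whose restriction to $K\cap\Omega_i$ obeys \SR{} on $K$. Moreover, put
\[
 \rho_z^\varepsilon(v)=\max\{p\cdot v:\ p\in\II^n,\ |p_i-g_i(z)|\leqslant\varepsilon\text{ whenever }z\in\Omega_i\}.
\]
For every $z\in K$ and $\varepsilon>0$, all $y\in K$ sufficiently close to $z$ satisfy
\begin{equation}\label{eq:diff}
 F(y)-F(z)\leqslant\rho_z^\varepsilon(y-z).
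\end{equation}
\end{lemma}

\begin{proof}
Fix $i$. For $z\in K\cap\Omega_i$ and $a\in\DD$ with $a\preceq z$, let $\sigma(a,z)$ be $1$, $0$ or $g_i(a)$ according as $a_i<z_i$, $a_i>z_i$ or $a_i=z_i$. For $b\in\DD$ with $z\preceq b$, let $\tau(z,b)$ be $1$, $0$ or $g_i(b)$ according as $z_i<b_i$, $z_i>b_i$ or $z_i=b_i$. Consider a chain $a\preceq z\preceq w\preceq b$ with $a,b\in\DD$. By Lemmas \ref{le:rigid}(a) and \ref{le:rules}(a),
\begin{equation}\label{eq:sigma}
 \bigl(\sigma(a,z),\tau(w,b)\bigr)=
 \begin{cases}
 (1,1)&\text{if }a_i<b_i,\\
 (0,0)&\text{if }a_i>b_i,\\
 (g_i(a),g_i(b))&\text{if }a_i=b_i,
 \end{cases}
\end{equation}
where each component is asserted whenever it is defined.

Let $\Gamma$ be the set of pairs $(z,s)$ with $z\in K\cap\Omega_i$ and $s=\sigma(a,z)=\tau(z,b)$ for some $a,b\in\DD$ with $a\preceq z\preceq b$. Let $Y$ be its projection to $\Omega_i$. The set $\Gamma$ contains the graph of $g_i$. By \eqref{eq:sigma} and \SR{} on $\DD$, the set $Y$ contains all $z\in K\cap\Omega_i$ with $0<z_i<r_i$.

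Suppose that $(z,s),(w,t)\in\Gamma$, $z\preceq w$ and $z_i=w_i$. Apply \eqref{eq:sigma} to the lower witness of $z$ and the upper witness of $w$. Together with \SR{} on $\DD$, it gives $s\geqslant t$ if $z_i<r_i$, and $s\leqslant t$ if $z_i>0$. Taking $z=w$ and interchanging $s$ and $t$, we see that $\Gamma$ is the graph of a function on $Y$. We have just checked rule (ii) for this function on $K$, and rule (i) follows from the first two cases of \eqref{eq:sigma}.

The set $\Gamma$ is closed in $\Omega_i\times\II$. Indeed, let $(z^k,s^k)\to(z,s)$ with $z\in\Omega_i$ and with witnesses $a^k\to a$, $b^k\to b$. If $a_i\neq b_i$, then $s^k=\sigma(a,z)=\tau(z,b)$ for large $k$. If $a_i=b_i$, then eventually $a^k,b^k\in\Omega_i$ and $s^k=g_i(a^k)=g_i(b^k)$, so that $s=g_i(a)=g_i(b)$. As $\II$ is compact, $Y$ is closed in $\Omega_i$ and the function is continuous. Lemma~\ref{le:facet} extends it to $K\cap\Omega_i$, and Tietze's theorem extends it to $\Omega_i$.

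Suppose that \eqref{eq:diff} fails for points $y^k\to z$ of $K$. Choose $a,b^k\in\DD$ with $a\preceq z$ and $y^k\preceq b^k$. We may assume $b^k\to b$, and then $a\preceq z\preceq b$. Apply \TP{} to the pairs $(a,b^k)$, and assume also that $q^k\to q$. Taking $x=z$ in \eqref{eq:TP} gives
\[
 F(b^k)-F(a)\leqslant\rho(z-a)+q^k\cdot(y^k-z)+\rho(b^k-y^k),
\]
that is, $F(y^k)-F(z)\leqslant q^k\cdot(y^k-z)$. Let $z\in\Omega_i$. If $b_i\neq z_i$, then $q_i=g_i(z)$ by Lemma~\ref{le:rules}(a) and rule (i). If $b_i=z_i$, then $q_i=g_i(b)$. In both cases $q_i\leqslant g_i(z)$ if $z_i<r_i$, and $q_i\geqslant g_i(z)$ if $z_i>0$. Hence, for large $k$, we have $q_i^k\leqslant g_i(z)+\varepsilon$ if $y_i^k>z_i$, and $q_i^k\geqslant g_i(z)-\varepsilon$ if $y_i^k<z_i$. It follows that $q^k\cdot(y^k-z)\leqslant\rho_z^\varepsilon(y^k-z)$, a contradiction.
\end{proof}

\step{II}

In this step and the next we assume \TP{} and fix the functions $g_i$ of Lemma~\ref{le:K}.

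\begin{proposition}\label{pr:approx}
For each $i$, let $t_i:[0,r_i]\to(0,\infty)$ be continuous, with $t_i\geqslant1$ outside a compact subset of $V_i$. Then there are $Q\in\EE$ and a neighbourhood $N$ of $K$ such that, for every $i$,
\[
 |\partial_iQ(x)-g_i(x)|\leqslant2t_i(x_i)\qquad\text{for almost all }x\in N\cap\Omega_i .
\]
\end{proposition}

\begin{proof}
Choose $c>0$ with $2c\leqslant1$ and $2c\leqslant t_i$ for all $i$. For $\lambda\geqslant0$ and $x\in\Omega_i$ put
\begin{align*}
 \alpha_i^\lambda(x)&=\min\{1,\ g_i(x)+t_i(x_i)+\lambda d(x)\},\\
 \beta_i^\lambda(x)&=\max\{0,\ g_i(x)-t_i(x_i)-\lambda d(x)\},
\end{align*}
and put $\alpha_i^\lambda=1$, $\beta_i^\lambda=0$ outside $\Omega_i$. These functions are continuous on $R$, and $\alpha_i^\lambda-\beta_i^\lambda\geqslant2c$. Let
\[
 h_\lambda(x,v)=\sum_i\max\{\alpha_i^\lambda(x)v_i,\ \beta_i^\lambda(x)v_i\}\leqslant\rho(v).
\]
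As $\lambda\to\infty$, this increases to $h_\infty(x,v)$, which equals $h_0(x,v)$ for $x\in K$ and $\rho(v)$ for $x\notin K$.

A \emph{path} is a Lipschitz map $\gamma:\II\to R$, and its length is $\ell(\gamma)=\int|\gamma'|$. With $Q^\circ$ from Lemma~\ref{le:rigid}(c), define for $0\leqslant\lambda\leqslant\infty$
\[
 L_\lambda(\gamma)=\int_0^1h_\lambda(\gamma,\gamma')\,ds,\qquad
 E_\lambda(\gamma)=L_\lambda(\gamma)-Q^\circ(\gamma(1))+Q^\circ(\gamma(0)).
\]
Both are additive under concatenation and unchanged when $\gamma$ is reparametrized with constant speed. The main task is to find a finite $\lambda$ such that $E_\lambda\geqslant0$ for all paths with both ends in $\DD$.

\smallskip
(1) \emph{We have $E_\infty(\gamma)\geqslant0$. If equality holds, then either $\gamma$ is constant, or it lies in $K$ and is increasing for $\preceq$.}

For almost every $s$ with $\gamma(s)\notin K$, strictness gives $(Q^\circ\circ\gamma)'\leqslant\rho(\gamma')$, with equality only if $\gamma'=0$. Almost every $s\in\gamma^{-1}(K)$ is a limit from the right of points of $\gamma^{-1}(K)$. For almost all such $s$, inequality \eqref{eq:diff} with $\varepsilon\to0$ gives
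\[
 (Q^\circ\circ\gamma)'\leqslant\rho^0_{\gamma(s)}(\gamma')\leqslant h_0(\gamma,\gamma').
\]
So $E_\infty(\gamma)\geqslant0$. Since $t_i>0$, equality in the last displayed inequality requires, for each $i$ with $\gamma(s)\in\Omega_i$, that $g_i(\gamma(s))=1$ if $\gamma_i'>0$ and $g_i(\gamma(s))=0$ if $\gamma_i'<0$. Both sides then equal $\rho(\gamma')$.

Now let $E_\infty(\gamma)=0$. Then $\gamma$ is locally constant on the open set $\gamma^{-1}(R\setminus K)$, so it is constant or lies in $K$. In the latter case, for $s<s'$,
\[
 F(\gamma(s'))-F(\gamma(s))=\int_s^{s'}\rho(\gamma')\geqslant\rho(\gamma(s')-\gamma(s)),
\]
and hence $\gamma(s)\preceq\gamma(s')$.

\smallskip
(2) \emph{If equi-Lipschitz paths $\gamma_k$ converge uniformly to $\gamma$, if $\ell(\gamma_k)\to\ell^*$, and if $\lambda_k\to\infty$, then}
\begin{equation}\label{eq:lsc}
 \liminf_kE_{\lambda_k}(\gamma_k)\geqslant E_\infty(\gamma)+c\,(\ell^*-\ell(\gamma)).
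\end{equation}

Fix $\lambda<\infty$. Let $u_i(s)=\alpha_i^\lambda(\gamma(s))-c$ if $\gamma_i'(s)>0$, and $u_i(s)=\beta_i^\lambda(\gamma(s))+c$ otherwise. Then $h_\lambda(\gamma(s),v)\geqslant u(s)\cdot v+c|v|$ for all $v$, with equality at $v=\gamma'(s)$. By uniform continuity of the coefficients, for large $k$,
\[
 L_{\lambda_k}(\gamma_k)\geqslant L_\lambda(\gamma_k)\geqslant\int_0^1u\cdot\gamma_k'\,ds+c\,\ell(\gamma_k)-o(1).
\]
Since $\gamma_k'\to\gamma'$ weak$^*$ in $L^\infty$, the right side tends to $L_\lambda(\gamma)+c(\ell^*-\ell(\gamma))$. Let $\lambda\to\infty$ and use monotone convergence. Note that both terms on the right of \eqref{eq:lsc} are nonnegative.

\smallskip
(3) \emph{There is $\lambda_0$ such that the paths with $E_\lambda(\gamma)<0$ for some $\lambda\geqslant\lambda_0$ have uniformly bounded length.}

Fix $\Lambda>\sum_ir_i$. Suppose that for every $k$ some path of length $\Lambda$ has $E_k<1/k$. Parametrize these paths with constant speed and take a convergent subsequence. By (2), its limit has $E_\infty=0$ and length $\Lambda$. By (1) and Lemma~\ref{le:rigid}(a), the limit is monotone in each coordinate, so its length is at most $\sum_ir_i$. This is a contradiction. Thus there are $\lambda_0$ and $\kappa>0$ such that $E_\lambda\geqslant\kappa$ for all paths of length $\Lambda$ and all $\lambda\geqslant\lambda_0$. Shorter paths have $E_\lambda\geqslant-2\Lambda$. Cutting any path into pieces gives $E_\lambda(\gamma)\geqslant\kappa\lfloor\ell(\gamma)/\Lambda\rfloor-2\Lambda$, which proves the claim.

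\smallskip
(4) \emph{For some finite $\lambda$, every path with both ends in $\DD$ has $E_\lambda\geqslant0$.}

Otherwise there are paths $\gamma_k$ from $a^k\in\DD$ to $b^k\in\DD$ with $E_k(\gamma_k)<0$. By (1)--(3), we may assume that they converge uniformly to a $\preceq$-increasing path $\gamma$ in $K$, possibly constant, from $a$ to $b$. Take $p^k,q^k$ from \TP. We may assume $p^k\to p$ and $q^k\to q$.

Fix $i$. There is a continuous monotone function $w:\II\to\II$ with $w(0)=p_i$, $w(1)=q_i$, and
\begin{equation}\label{eq:w}
 w(s)=g_i(\gamma(s))\qquad\text{whenever }\gamma(s)\in\Omega_i .
\end{equation}
If $a_i\neq b_i$, the constant $1$ or $0$ will do, by Lemma~\ref{le:rules}(a) and rule (i). If $a_i=b_i$, then $\gamma_i$ is constant. In this case we take $w=g_i\circ\gamma$ if $a_i\in V_i$, which is monotone by rule (ii), and we take $w$ affine if $a_i\notin V_i$.

Choose continuous monotone functions $w_k$ running from $p_i^k$ to $q_i^k$ and converging uniformly to $w$. If $p_i\neq q_i$, take $w_k$ to be an affine function of $w$, and otherwise an affine function of $s$. For large $k$,
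\[
 \beta_i^k(\gamma_k(s))\leqslant w_k(s)\leqslant\alpha_i^k(\gamma_k(s))\qquad\text{for all }s\in\II .
\]
Indeed, at a point $s_k$ where this fails, $\gamma_k(s_k)$ lies in a fixed compact subset of $\Omega_i$ and $|w_k(s_k)-g_i(\gamma_k(s_k))|>2c$. If this happened for infinitely many $k$, a limit point of $(s_k)$ would contradict \eqref{eq:w}.

Consequently the contribution of coordinate $i$ to $L_k(\gamma_k)$ is at least
\[
 \int_0^1w_k\gamma_{k,i}'\,ds=q_i^kb_i^k-p_i^ka_i^k-\int_0^1\gamma_{k,i}\,dw_k
 =p_i^k(\xi-a_i^k)+q_i^k(b_i^k-\xi)
\]
for some $\xi\in[0,r_i]$, because $w_k$ is monotone. Summing over $i$ and using \eqref{eq:TP2}, we get $L_k(\gamma_k)\geqslant F(b^k)-F(a^k)$. This contradicts $E_k(\gamma_k)<0$.

\smallskip
With $\lambda$ from (4), define
\[
 Q(x)=\inf\{F(\gamma(0))+L_\lambda(\gamma):\ \gamma(0)\in\DD,\ \gamma(1)=x\}.
\]
By (4), $Q=F$ on $\DD$. Appending the segment $[x,y]$ to a path gives
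\[
 Q(y)\leqslant Q(x)+L_\lambda([x,y])\leqslant Q(x)+\rho(y-x).
\]
Hence $Q$ is finite and belongs to $\EE$. Segments in the directions $\pm e_i$ show that $\beta_i^\lambda\leqslant\partial_iQ\leqslant\alpha_i^\lambda$ almost everywhere. Take $N=\{x:\lambda d(x)<2c\}$.
\end{proof}

\step{III}

Splicing the approximate solutions by cutoff functions could push the derivatives out of $\II$. We truncate their differences instead.

\begin{proposition}\label{pr:splice}
There is a strict $Q\in\EE$ such that, for every $i$, we have $\partial_iQ=g_i$ almost everywhere on $K\cap\Omega_i$, and
\begin{equation}\label{eq:esslim}
 \lim_{\delta\to0}\ \operatorname*{ess\,sup}_{|x-z|<\delta}|\partial_iQ(x)-g_i(z)|=0\qquad\text{for all }z\in K\cap\Omega_i .
\end{equation}
\end{proposition}

\begin{proof}
For $m\geqslant1$ put
\[
 t_i^m(s)=\max\bigl\{1/m,\ 2-m\operatorname{dist}(s,[0,r_i]\setminus V_i)\bigr\},
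\]
which is read as $1/m$ if $V_i=[0,r_i]$. These functions decrease with $m$ and tend to $0$ locally uniformly on $V_i$. Let $\theta_m=1/(m+1)$. Take the extension given by Proposition~\ref{pr:approx} for the functions $t_i^m$, and let $Q_m$ be its convex combination with $Q^\circ$, the latter having weight $\theta_m$. Define
\[
 G_m=\begin{cases}
 (1-\theta_m)\min\{Q_m,Q_{m+1}\}+\theta_m\underline F&\text{for even }m,\\
 (1-\theta_m)\max\{Q_m,Q_{m+1}\}+\theta_m\overline F&\text{for odd }m.
 \end{cases}
\]
The gradient of a maximum or minimum of two Lipschitz functions is almost everywhere one of their gradients. So each $G_m$ is a strict member of $\EE$, and there is an open set $N_m$ with $K\subseteq N_m\subseteq\{d<1/m\}$ such that
\begin{equation}\label{eq:Gm}
 |\partial_iG_m-g_i|\leqslant4t_i^m\qquad\text{almost everywhere on }N_m\cap\Omega_i .
\end{equation}
Furthermore, $G_m(x)\neq G_{m+1}(x)$ for $x\notin K$. Indeed, the one with even index is at most $Q_{m+1}(x)$, with equality only if $Q_{m+1}(x)=\underline F(x)$. The one with odd index is at least $Q_{m+1}(x)$, with equality only if $Q_{m+1}(x)=\overline F(x)$.

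Put $W_1=R$. By compactness we can choose successively $0<\eta_m\leqslant2^{-m}$ so that
\[
 W_{m+1}:=\{|G_{m+1}-G_m|<\eta_m\}\subseteq C_m:=\{|G_{m+1}-G_m|\leqslant\eta_m\}\subseteq W_m\cap N_{m+1}.
\]
The open sets $W_m$ and the compact sets $C_m$ decrease to $K$. Let
\[
 Q=G_1+\sum_{m=1}^\infty\max\bigl\{-\eta_m,\min\{G_{m+1}-G_m,\eta_m\}\bigr\}.
\]
The series converges uniformly, and its terms vanish on $K$. Almost everywhere, the gradient of the $m$-th term is $\nabla G_{m+1}-\nabla G_m$ on $W_{m+1}$ and zero elsewhere. By telescoping, the gradient of each partial sum is almost everywhere one of the $\nabla G_j$. So the partial sums are admissible, and $Q\in\EE$.

A point outside $K$ has a connected neighbourhood missing some $C_m$, and there all terms of index at least $m$ are constant. Hence $\nabla Q=\nabla G_j$ almost everywhere on $W_j\setminus W_{j+1}$, and $Q$ is strict. On $K$ we have $Q=G_j$, and so $\nabla Q=\nabla G_j$ almost everywhere on $K$, for every $j$. By \eqref{eq:Gm}, $|\partial_iQ-g_i|\leqslant4t_i^m$ almost everywhere on $W_m\cap\Omega_i$ for each $m\geqslant2$. Both assertions follow on letting $m\to\infty$.
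\end{proof}

We can now prove the main result. Recall that when $F$ is a partial quasi-copula, $\EE$ is the set of all quasi-copulas extending it.

\begin{theorem}\label{th:main}
Let $F$ be admissible on a nonempty closed set $\DD\subseteq R$, let $V_i\subseteq[0,r_i]$ be relatively open, and let $g_i:\DD\cap\Omega_i\to\II$ be continuous, $i\in[n]$.
\begin{enumerate}[(a)]
\item There is a regular $Q\in\EE$ with $\partial_iQ=g_i$ on $\DD\cap\Omega_i$ for all $i$ if and only if Condition \TP{} holds.
\item In that case, the solutions that are also $C^\infty$ on $R\setminus K$ are uniformly dense in $\EE$. In particular, their pointwise infimum is $\underline F$ and their pointwise supremum is $\overline F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{pr:rect}(b). Assume \TP. The strict extensions are dense in $\EE$, as convex combinations with $Q^\circ$ show. So it suffices, given a strict $G\in\EE$ and $\eta>0$, to find a solution as in (b) within $2\eta$ of $G$. With $Q$ from Proposition~\ref{pr:splice}, put
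\[
 H=\max\{G-\eta,\min\{Q,G+\eta\}\}.
\]
This is a strict member of $\EE$ within $\eta$ of $G$. It equals $Q$ near $K$, so it has all the properties in Proposition~\ref{pr:splice}. It remains to smooth it outside $K$.

Let $\varphi$ be a smooth probability density supported in $\prod_i(0,r_i)$. For $0<\delta<1$, the function
\[
 H^\delta(x)=\int H((1-\delta)x+\delta y)\,\varphi(y)\,dy
\]
is $C^\infty$ on $R$, boundary included. Its gradient at $x$ is $1-\delta$ times an average of $\nabla H$ over points within $\delta\sum_ir_i$ of $x$.

Take a smooth locally finite partition of unity $(\psi_j)_{j\geqslant1}$ on $R\setminus K$, with compact supports $S_j\subseteq R\setminus K$. By strictness, $\nabla H\in[2c_j,1-2c_j]^n$ almost everywhere near $S_j$, for some $c_j>0$. By local finiteness there is a positive continuous function $\varepsilon$ on $R\setminus K$ with $\varepsilon\leqslant\min\{d,\eta\}$, and with $\varepsilon\leqslant c_j$ on each $S_j$. Choose $\delta_j$ so small that on $S_j$
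\[
 \delta_j\leqslant d,\qquad \nabla H^{\delta_j}\in[c_j,1-c_j]^n,\qquad
 (1+|\nabla\psi_j|)\,|H^{\delta_j}-H|\leqslant2^{-j}\varepsilon .
\]
Define $\widetilde Q=\sum_j\psi_jH^{\delta_j}$ on $R\setminus K$ and $\widetilde Q=F$ on $K$. Outside $K$ this function is $C^\infty$, satisfies $|\widetilde Q-H|\leqslant\varepsilon$, and has
\[
 \partial_i\widetilde Q=\sum_j\psi_j\,\partial_iH^{\delta_j}+\sum_j(H^{\delta_j}-H)\,\partial_i\psi_j .
\]
The first sum lies in $[\varepsilon,1-\varepsilon]$ and the second has modulus at most $\varepsilon$. So $\partial_i\widetilde Q\in\II$ outside $K$. By \eqref{eq:esslim} and the bounds $\delta_j\leqslant d$ and $\varepsilon\leqslant d$, we also have $\partial_i\widetilde Q(x)\to g_i(z)$ as $x\notin K$ tends to $z\in K\cap\Omega_i$.

The difference $\widetilde Q-H$ is continuous, vanishes on $K$, and is locally $1$-Lipschitz outside $K$. Splitting a segment at its first and last points in $K$ shows that it is Lipschitz on $R$. Therefore $\nabla\widetilde Q=\nabla H$ almost everywhere on $K$, and $\widetilde Q\in\EE$.

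Finally, let $f_i$ equal $g_i$ on $K\cap\Omega_i$ and $\partial_i\widetilde Q$ on $\Omega_i\setminus K$. This function is continuous on $\Omega_i$ and equals $\partial_i\widetilde Q$ almost everywhere. The increment of $\widetilde Q$ along a segment in $\Omega_i$ parallel to $e_i$ is thus the integral of $f_i$, first for almost all such segments and then, by continuity, for all of them. Hence $\partial_i\widetilde Q=f_i$ everywhere on $\Omega_i$, and $\widetilde Q$ is the desired solution.
\end{proof}

A sub-quasi-copula comes without slope data, so we now eliminate them. For $i\in[n]$, consider the pairs $(x,s)$ with $x\in\DD\cap\Omega_i$ such that one of the following holds:
\begin{enumerate}[(i)]
\item $s$ is a limit slope in direction $i$ at $x$;
\item $s=1$, and $x$ belongs to a pair $a\preceq b$ in $\DD$ with $a_i<b_i$;
\item $s=0$, and $x$ belongs to a pair $a\preceq b$ in $\DD$ with $a_i>b_i$.
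\end{enumerate}
Let $\Gamma_i$ be the closure of this set in $\Omega_i\times\II$. Let $\sqsubseteq_i$ be the smallest closed preorder on the space $\DD\cap\Omega_i$ with the following property: whenever $x\preceq y$ and $x_i=y_i$, we have $y\sqsubseteq_ix$ if $x_i<r_i$, and $x\sqsubseteq_iy$ if $x_i>0$. Both $\Gamma_i$ and $\sqsubseteq_i$ depend only on $F$ and $V_i$.

\begin{theorem}\label{th:values}
Let $F$ be a sub-quasi-copula or, more generally, an admissible function on a nonempty closed rectilinear set. Then $F$ has a regular admissible extension if and only if, for every $i$,
\[
 (x,s),(y,t)\in\Gamma_i\ \text{ and }\ x\sqsubseteq_iy\qquad\text{imply}\qquad s\leqslant t .
\]
In that case the regular extensions are uniformly dense in $\EE$.
\end{theorem}

\begin{proof}
Let $Q\in\EE$ be regular. By the mean value theorem and Lemma~\ref{le:rules}(b), $\Gamma_i$ lies in the graph of $\partial_iQ$. By the same lemma, the closed preorder $\{(x,y):\partial_iQ(x)\leqslant\partial_iQ(y)\}$ contains $\sqsubseteq_i$. This proves necessity.

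Conversely, the condition with $x=y$ shows that $\Gamma_i$ is a graph. Being closed, it is the graph of a continuous function on a closed subset of $\DD\cap\Omega_i$, and this function is increasing for $\sqsubseteq_i$. For each compact $C\subseteq V_i$, Nachbin's theorem gives a continuous increasing function $\{x\in\DD:x_i\in C\}\to\II$ that agrees with it on their common domain. Combine these functions by a locally finite, compactly supported partition of unity on $V_i$ in the variable $x_i$, and call the result $g_i$. Points related by $\sqsubseteq_i$ have equal $i$-th coordinates, by minimality of $\sqsubseteq_i$. So $g_i$ is still increasing, and its graph contains $\Gamma_i$. Thus it obeys \SR{} on $\DD$ and agrees with all limit slopes. Apply Proposition~\ref{pr:rect}(a) and Theorem~\ref{th:main}.
\end{proof}

For a single patch with $C^1$ boundary functions there is no obstruction at all. Note that Conditions PB(i)--(iii) of \cite{KKMO} say exactly that the boundary functions define an admissible function on the boundary of the box.

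\begin{theorem}\label{th:patch}
Let $\DD$ be the union of faces of $R$ given by \eqref{eq:skeleton} with $\delta_j=\{0,r_j\}$ for all $j$. If $F$ is admissible on $\DD$ and $C^1$ on each closed face contained in $\DD$, then the members of $\EE$ of class $C^1(R)$ are uniformly dense in $\EE$. In particular:
\begin{enumerate}[(a)]
\item Every admissible function on the boundary of $R$ that is $C^1$ on each closed facet extends to an admissible patch in $C^1(R)$.
\item Let $\mathcal A$ be a nonempty family of nonempty subsets of $[n]$. For $A\in\mathcal A$ let $Q_A\in C^1(\II^A)$ be a quasi-copula, and suppose that $Q_A$ and $Q_B$ have the same $(A\cap B)$-margin whenever $A\cap B\neq\emptyset$. Then some quasi-copula in $C^1(\II^n)$ has all the $Q_A$ as margins.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $V_i=[0,r_i]$. Fix $i$, and let $Y$ be the union of the faces in \eqref{eq:skeleton} with $i\in A$. This set is closed and contains all $x\in\DD$ with $0<x_i<r_i$. The derivative $\partial_iF$ is defined and continuous on $Y$. It equals $\partial_iQ$ there for every $Q\in\EE$, so it obeys \SR{} by Lemma~\ref{le:rules}(b). Lemma~\ref{le:facet} extends it to a continuous $g_i$ obeying \SR{} on $\DD$. Two distinct points of $\DD$ that differ only in coordinate $i$, and by less than $r_i$, are joined by a segment in $Y$. By the mean value theorem, $g_i$ therefore agrees with all limit slopes. Apply Proposition~\ref{pr:rect}(a) and Theorem~\ref{th:main}.

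Assertion (a) is the case where $\mathcal A$ consists of all sets of size $n-1$. For (b), let $F=Q_A$ on the face where $x_j=1$ for all $j\notin A$, and let $F=0$ on the other faces parallel to it. This is well defined because the $Q_A$ are grounded and consistent, and it has the right values at the vertices. Two points of $\DD$ differing only in coordinate $i$ either lie in a common face or have $i$-th coordinates $0$ and $1$. In both cases the admissibility inequalities hold.
\end{proof}

The patch in (a) is $C^1$ on its own box, but it need not join smoothly with neighbouring patches. For finite data we can say exactly what prevents global smoothness. A \emph{kink} of $F$ is a sequence $x^0,\dots,x^m\in\DD$, with $m\geqslant0$, such that for some $i$:
\begin{enumerate}[(i)]
\item all its terms have the same $i$-th coordinate, which lies in $(0,r_i)$;
\item consecutive terms are comparable under $\preceq$;
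\item $x^0$ belongs to a pair $a\preceq b$ in $\DD$ with $a_i<b_i$, and $x^m$ belongs to a pair $a'\preceq b'$ in $\DD$ with $a'_i>b'_i$.
\end{enumerate}

\begin{theorem}\label{th:finite}
For an admissible function $F$ on a nonempty finite set $\DD\subseteq R$, the following are equivalent.
\begin{enumerate}[(a)]
\item There is $Q\in\EE$ such that $\partial_iQ(x)$ exists for all $i$ and all $x\in\DD$ with $0<x_i<r_i$.
\item $F$ has no kink.
\item Some $Q\in\EE$ is $C^\infty$ on the closed box $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $V_i=(0,r_i)$. Clearly (c) implies (a). Under (a), Lemma~\ref{le:rules}(b) shows that $\partial_iQ$ would be constant along a kink, equal to $1$ at $x^0$ and equal to $0$ at $x^m$. So (a) implies (b).

Assume (b). Join two points of $\DD\cap\Omega_i$ by an edge if they are comparable and have the same $i$-th coordinate. Put $g_i=1$ on those components of this graph that contain a member of a pair $a\preceq b$ in $\DD$ with $a_i<b_i$, and $g_i=0$ on the others. Since there is no kink, $g_i$ obeys \SR{} on $\DD$.

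For $\eta>0$ and $x\in\DD$, let $B_x$ be the set of points $x+v$ with $|v_i|\leqslant\eta$ if $x\in\Omega_i$, and $v_i=0$ otherwise. Take $\eta$ so small that these boxes are disjoint and that $2\eta<x_i<r_i-2\eta$ for $x\in\DD\cap\Omega_i$; also let $2\eta<\min_ir_i$. Extend $F$ to $B_x$ by
\[
 F(x+v)=F(x)+\sum_{i:\,x\in\Omega_i}g_i(x)v_i .
\]
For small $\eta$ this extension is admissible. If $(x,y)$ is not tight, the inequality for points of $B_x$ and $B_y$ follows by continuity. If $x\preceq y$, then by \SR{} there is $p\in\II^n$ with $p\cdot(y-x)=\rho(y-x)$ whose coordinates equal $g_i(x)$ and $g_i(y)$ whenever these are defined. Then
\[
 F(y+v')-F(x+v)=p\cdot(y+v'-x-v)\leqslant\rho(y+v'-x-v).
\]
Let $G$ be an admissible extension from $\bigcup_xB_x$ to $R$.

For a continuous function $\phi$ on $[0,r_i]$, define $\hat\phi$ on $\mathbb R$ as follows. Replace $\phi$ by its affine interpolants on $[0,\eta]$ and on $[r_i-\eta,r_i]$, and continue these two pieces beyond the endpoints. Let $T_i\phi=\hat\phi*\omega$, where $\omega$ is a smooth even probability density supported in $(-\eta/2,\eta/2)$. Within $\eta/2$ of the endpoints we have $T_i\phi=\hat\phi$. So $T_i$ preserves the values at the endpoints, and for every $s\in[0,r_i]$ the number $T_i\phi(s)$ is the integral of $\phi$ against a probability measure depending only on $s$. Also, $T_i$ preserves the property of having slopes in $\II$. Hence $T_i$, acting in the $i$-th variable, preserves admissibility on $R$.

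The function $Q=T_1\cdots T_nG$ is therefore admissible. It is $C^\infty$, being the convolution of a continuous function on $\mathbb R^n$ with a smooth kernel. At $x\in\DD$ it is a symmetric average of the affine function $G|_{B_x}$, so $Q(x)=F(x)$.
\end{proof}

\begin{example}
Divide $\II^2$ into nine equal squares. Give mass $\frac13$ to the central square and $\frac16$ to each corner square, and let $F$ be the resulting subcopula on $\{0,\frac13,\frac23,1\}^2$. On the inner grid lines its successive slopes are $\frac12,0,\frac12$ or $\frac12,1,\frac12$. By Theorem~\ref{th:finite} with $n=1$, the restriction of $F$ to each grid line has a $C^\infty$ admissible extension to that line. However,
\[
 (\tfrac13,\tfrac23)\preceq(\tfrac23,\tfrac23),\qquad
 (\tfrac13,\tfrac23)\preceq(\tfrac13,\tfrac13),\qquad
 (\tfrac23,\tfrac13)\preceq(\tfrac13,\tfrac13),
\]
so the points $(\frac13,\frac23)$ and $(\frac13,\frac13)$ form a kink in the first direction. No quasi-copula extending $F$ has a first partial derivative at both of them. Thus smooth extendability cannot be decided one grid line at a time.
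\end{example}

\begin{thebibliography}{99}

\bibitem{ANS} C. Alsina, R. B. Nelsen, B. Schweizer, \emph{On the characterization of a class of binary operations on distribution functions}, Statist. Probab. Lett. \textbf{17} (1993), 85--89.

\bibitem{ADDF} E. de Amo, M. D\'iaz Carrillo, F. Durante, J. Fern\'andez S\'anchez, \emph{Extensions of subcopulas}, J. Math. Anal. Appl. \textbf{452} (2017), 1--15.

\bibitem{AMD} J. J. Arias-Garc\'ia, R. Mesiar, B. De Baets, \emph{A hitchhiker's guide to quasi-copulas}, Fuzzy Sets and Systems \textbf{393} (2020), 1--28.

\bibitem{AM} D. Azagra, C. Mudarra, \emph{Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$}, Proc. Lond. Math. Soc. \textbf{114} (2017), 133--158.

\bibitem{DDM} W. Dahmen, R. A. DeVore, C. A. Micchelli, \emph{On monotone extensions of boundary data}, Numer. Math. \textbf{60}, 477--492, doi:10.1007/BF01385732.

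\bibitem{DM} R. Deville, C. Mudarra, \emph{Approximation of Lipschitz functions preserving boundary values}, arXiv:1810.04205.

\bibitem{FS} A. Fathi, A. Siconolfi, \emph{Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation}, Invent. Math. \textbf{155} (2004), 363--388.

\bibitem{KKMO} D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, B. Moj\v{s}kerc, M. Omladi\v{c}, \emph{Extending multivariate sub-quasi-copulas}, arXiv:2309.15824.

\bibitem{KKOS} D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, M. Omladi\v{c}, N. Stopar, \emph{Extending sub-quasi-copulas}, J. Math. Anal. Appl. \textbf{500} (2021).

\bibitem{LP} T. Lux, A. Papapantoleon, \emph{Improved Fr\'echet--Hoeffding bounds on $d$-copulas and applications in model-free finance}, Ann. Appl. Probab. \textbf{27} (2017), 3633--3671.

\bibitem{McS} E. J. McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc. \textbf{40} (1934), 837--842.

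\bibitem{MMPV} I. Montes, E. Miranda, R. Pelessoni, P. Vicig, \emph{Sklar's theorem in an imprecise setting}, Fuzzy Sets and Systems \textbf{278} (2015), 48--66.

\bibitem{Mu} C. Mudarra, \emph{The sharp Whitney extension theorem for convex $C^1$ Lipschitz functions}, arXiv:2602.05642.

\bibitem{Na} L. Nachbin, \emph{Topology and Order}, Van Nostrand, Princeton, 1965.

\bibitem{QS} J. J. Quesada Molina, C. Sempi, \emph{Discrete quasi-copulas}, Insurance Math. Econom. \textbf{37} (2005), 27--41.

\bibitem{Se} J. Segers, \emph{Asymptotics of empirical copula processes under non-restrictive smoothness assumptions}, Bernoulli \textbf{18} (2012), 764--782.

\bibitem{Sk} A. Sklar, \emph{Fonctions de r\'epartition \`a $n$ dimensions et leurs marges}, Publ. Inst. Statist. Univ. Paris \textbf{8} (1959), 229--231.

\bibitem{Ta} P. Tankov, \emph{Improved Fr\'echet bounds and model-free pricing of multi-asset options}, J. Appl. Probab. \textbf{48} (2011), 389--403.

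\bibitem{Wh} H. Whitney, \emph{Analytic extensions of differentiable functions defined in closed sets}, Trans. Amer. Math. Soc. \textbf{36} (1934), 63--89.

\bibitem{XZ} J. Xie, W. Zou, \emph{Quasi-copulas with a prescribed sub-track section}, arXiv:2610.01247.

\end{thebibliography}

\end{document}
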